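\documentclass[12pt]{iopart}
\usepackage{iopams}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{A $Q$-state pair hamiltonian whose sequential dynamics retrieves
down to the mutual information limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a hamiltonian for $N$ neurons with $Q$ states, with symmetric
pair couplings and no hidden units, that stores $p=\alpha N$ random patterns
and recalls them without error from cues of vanishing overlap. The dynamics
is sequential, in a fixed order, at zero temperature. The cue is a
site-by-site corruption of a pattern that preserves the one-site
distribution and is not appreciably anticorrelated with the pattern. For
every $\delta>0$ and all sufficiently small $\alpha>0$, recall succeeds
within $\Or(\ln N)$ sweeps, with probability tending to one, once the total
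mutual information between cue and pattern exceeds $(1+\delta)\ln p$. The
hamiltonian does not depend on the law of the corruption. Below
$(1-\delta)\ln p$ no procedure succeeds. For unbiased binary patterns the
threshold is an overlap $\sqrt{2\ln p/N}$.
\end{abstract}

\maketitle

An associative memory is judged by the number of patterns it holds, by the
accuracy and speed of recall, and by how poor the initial state may be.
Boll\'e and Verbeiren \cite{BV} proposed to let the mutual information
between neurons and patterns select the hamiltonian, with recall from a
distant initial state as the criterion of optimality. Expanding the
information for weak correlations, they obtained pair hamiltonians for every
number $Q$ of neuron states, among them the Hopfield model \cite{Hop} and the
Blume-Emery-Griffiths network \cite{DK}. Their argument does not compare
these hamiltonians with others, and it does not say how weak the initial
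correlation may be.

This raises the question of what the best pair hamiltonian can achieve. A
cue that singles out one of $p$ patterns must carry about $\ln p$ nats. For
$p=\alpha N$ this corresponds to an overlap of order $\sqrt{\ln N/N}$, and
the known networks are far from that bound. For the Hebb rule at small
$\alpha$, approximate recall is proved from overlaps of order one \cite{KP},
while exact recall is impossible \cite{Bov}. The projection rule
\cite{PGD,KS} and Gardner's couplings \cite{Gar} store the patterns exactly,
but simulations and approximate theories give a positive critical overlap
that grows with $\alpha$ \cite{KS,For,KA}. Weaker cues have been handled by
changing the architecture: by extreme asymmetric dilution, where $p\ll N$
\cite{DGZ}, by additional cells that each detect one pattern \cite{Lip,BMW},
or by interactions of unbounded order \cite{Dem,LM}.

Here we show that pair hamiltonians reach the information bound at extensive
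loading, up to a factor that tends to one as $\alpha\to0$, for every $Q$ and
every pattern distribution. The dynamics is energy descent in which the
neurons are visited in a fixed order. In particular, the critical overlap of
the best network vanishes on a whole interval of loadings. To our knowledge
this was not known even for $Q=2$.

The construction borrows the projection rule, detector cells, decoding by
empirical mutual information \cite{Gop}, and the use of decreasing weights to
run a feed-forward circuit in a symmetric network \cite{SO}. The difficulty
is that there are no spare cells. Every neuron of the circuit must end up in
its own random pattern state, so the couplings that hold the pattern must
dominate the circuit. Yet a single detector has to tell those couplings which
pattern to hold. We overcome this with an amplifier of low rank.

\nosections
Consider neurons $\sigma_1,\dots,\sigma_N$ with values in $\{1,\dots,Q\}$,
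$Q\geq2$. The pattern entries $\xi_i^\nu$, $\nu=1,\dots,p$, are independent
with a distribution $\pi$, where all $\pi(a)>0$. A pair hamiltonian is a
function
\begin{equation}
H(\sigma)=-\sum_{i<j}J_{ij}(\sigma_i,\sigma_j)-\sum_i J_i(\sigma_i).
\label{pair}
\end{equation}
In one sweep the neurons $1,\dots,N$ are visited in turn. Each takes a state
minimizing $H$ given the others, and ties are broken arbitrarily.

A cue for pattern $\mu$ is an initial state for which the pairs
$(\sigma_i,\xi_i^\mu)$ are independent of each other and of the other
patterns, with a common law $P$ that may depend on $N$. As in \cite{BV},
both marginals of $P$ are taken to be $\pi$. With $q=\pi(1)$ and $v=q(1-q)$
we put
\begin{equation}
I=\sum_{a,b}P(a,b)\ln\frac{P(a,b)}{\pi(a)\pi(b)},\qquad
\varepsilon=\frac{P(1,1)-q^2}{v}.
\end{equation}

\medskip\noindent{\bf Theorem.} {\it Fix $Q$, $\pi$ and $\delta\in(0,1)$.
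There are constants $\alpha_0,\rho_0,K_0>0$ and a randomized rule assigning
a pair hamiltonian to the patterns such that the following holds when
$N\to\infty$ and $p\to\infty$ with $p\leq\alpha_0N$.

(i) With probability tending to one, all patterns are strict local minima of
$H$, and every state differing from a pattern in at most $\rho_0N$ sites
reaches that pattern within $K_0\ln N$ sweeps.

(ii) If $NI\geq(1+\delta)\ln p$ and $\varepsilon\geq-\alpha_0$, the dynamics
started from the cue reaches exactly $\xi^\mu$ within $K_0\ln N$ sweeps with
probability tending to one, uniformly in $\mu$ and $P$.

(iii) If $NI\leq(1-\delta)\ln p$ and $\mu$ is uniformly distributed, any
procedure that is given the cue, the patterns and $P$ returns $\xi^\mu$ with
probability tending to zero.}
\medskip

Probabilities refer to the patterns, the rule and the cue. The condition
$\varepsilon\geq-\alpha_0$ holds whenever $P(1,1)\geq q^2$. By Pinsker's
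inequality it also holds for every $P$ with $I$ below a positive constant.

We begin with (iii), which is the usual strong converse of information theory
\cite{VH}. Let $\phi$ be a vector of $Q-1$ orthonormal functions of mean zero
under $\pi$, and let $M=\E\,\phi(\sigma_i)\phi(\xi_i^\mu)^\T$. The expansion
of \cite{BV} reads
\begin{equation}
I=\frac12|M|^2+\Or(|M|^3),
\label{chi}
\end{equation}
where $|\cdot|$ is the Euclidean norm. Let
$\Lambda_\mu=\prod_iP(\sigma_i,\xi_i^\mu)/(\pi(\sigma_i)\pi(\xi_i^\mu))$.
In case (iii) we have $I\to0$, so $\ln\Lambda_\mu$ has mean $NI$ and variance
$\Or(NI)$. Hence $\Lambda_\mu\leq p^{1-\delta/2}$ with probability tending to
one. The patterns are also distinct with probability tending to one, and then
the $p$ events of returning $\xi^\mu$ are disjoint. Now $\Lambda_\mu$ is the
density with respect to the law in which the cue is independent of all
patterns. The probability of success is therefore at most
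$p^{-1}p^{1-\delta/2}+o(1)$, which proves (iii).

Next we construct the hamiltonian. Choose $\eta>0$ with
$(1-\eta)^3(1+\delta)>1+\delta/2$. Choose a finite set ${\cal U}$ of
$(Q-1)\times(Q-1)$ matrices of norm one such that
$\max_{U\in{\cal U}}U\cdot M\geq(1-\eta)|M|$ for all $M$. Put $L=125$ and let
$n$ be the largest power of two with $(4L+5)n^2\leq\eta N$. We divide the
neurons into consecutive blocks
\[
A_1,\ R,\ D,\ B_1,\dots,B_L,\ A_2,\ A_3,\ C.
\]
The blocks $A_k$ and $R$ have $n^2$ neurons each. The block $D$ has one
neuron for each pair $(\nu,U)$. Each $B_l$ consists of $2n$ groups
$\gamma=1,\dots,2n$ of $2n$ neurons. Half of the neurons of a group carry a
sign $\tau_j=1$, the others $\tau_j=-1$. For small $\alpha_0$ we have
$|D|\leq n^2$, so that $|C|\geq(1-\eta)N$.

For a weak cue the first sweep will run as follows. The block $A_1$ falls
almost silent and makes $R$ exactly silent. The detectors in $D$ can then
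read the cue, which is still intact in $C$. The label of the detected pattern
is passed along the $B_l$ with growing couplings. This is possible because
the next block is still random, so that its reaction averages out. The block
$A_2$ expands the label, and a part of $A_3$ receives the pattern. In the
later sweeps the three blocks $A_k$ complete the pattern and overwrite
everything else.

Most couplings involve only the bits $x_i=\one\{\sigma_i=1\}$ and their
centred versions $s_i=x_i-q$. The pattern values are $x_i^\nu$ and $s_i^\nu$,
and $v\leq|s_i^\nu|\leq1$. For a block $V$, let $S_V$ be the matrix
$(s_i^\nu)_{i\in V,\,\nu\leq p}$. Writing $S_k=S_{A_k}$ and using $+$ for the
pseudo-inverse, we define
\begin{eqnarray}
G_k=S_k^\T S_k,\qquad \Pi_k=S_kS_k^+,\qquad m^k=S_k^+s_{A_k},\nonumber\\
m^R=(S_R+q)^+x_R,\qquad b=-n^{-2}\,\one\cdot(1-\Pi_1)s_{A_1}.
\end{eqnarray}
Here $S_R+q$ is the matrix of the bits $x_i^\nu$. We shall see that these
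matrices have rank $p$ with probability tending to one; otherwise we set
$H=0$. At pattern $\nu$ all the overlap vectors equal the unit vector
$e_\nu$, and $b=0$. Moreover $m^R=0$ when $x_R=0$.

The labels are built from a Sylvester-Hadamard matrix of order $n$. To each
$\nu$ we assign a different ordered pair of nonconstant rows, and join them
into a vector $w^\nu\in\{\pm1\}^{2n}$. The sites of $A_2$ are identified with
the pairs $(\gamma,\gamma')$, $1\leq\gamma\leq n<\gamma'\leq2n$. Let $W$ be
the matrix with the columns
$W^\nu_{\gamma\gamma'}=w^\nu_\gamma w^\nu_{\gamma'}$, which are orthogonal
and of length $n$. The signals of the amplifier are
\begin{equation}
\fl
y^0_\gamma=\sum_{\nu,U}x_{\nu,U}\,w^\nu_\gamma,\qquad
y^l_\gamma=\frac1n\sum_{j\in B_l,\ j\in\gamma}\tau_jx_j,\qquad
y^{L+1}_\gamma=\frac1n\sum_{i\in A_2,\ \gamma\in i}s_i .
\end{equation}
Its gains are $F_l=N^{(l-L-1)/5}$ for $1\leq l\leq L$ and $F_{L+1}=2$. Thus
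$F_1=N^{-25}$.

The detectors read the matrices
\begin{equation}
Y^\nu=|C|^{-1/2}\sum_{i\in C}\phi(\sigma_i)\phi(\xi_i^\nu)^\T
\end{equation}
with the threshold $t=\sqrt{(2+\delta)\ln p}$. By (\ref{chi}), $|Y^\nu|^2/2$
is the empirical version of the quadratic information of \cite{BV}.

Finally, put $c=40/v$ and $\lambda=1/(2c)$. Fix $X\subset A_3$ of size
$\lfloor\lambda n^2\rfloor$, and let $1_X$ be multiplication by its
indicator. For $i\in A=A_1\cup A_2\cup A_3$ draw independent thresholds
$\theta_i$, uniform on $[1,2]$. For $\{k,l,k'\}=\{1,2,3\}$ let
$\Gamma_{kl}=(G_k+G_l-G_{k'})/2$. With a large constant $g$, the hamiltonian
is $H=H_1+H_2+H_3+H_4$, where
\begin{eqnarray}
\fl H_1=-g\sum_{k<l}m^k\cdot\Gamma_{kl}m^l+\sum_{i\in A}\theta_ix_i,\\
\fl H_2=-\frac{c}{n^2}\,s_{A_3}\cdot(1-\Pi_3)1_XS_3W^\T(1-\Pi_2)s_{A_2},\\
\fl H_3=-n\sum_{l=1}^{L+1}F_l\,y^{l-1}\cdot y^l
        -\frac4v\sum_{l=1}^{L}F_l\,s_{B_l}\cdot S_{B_l}m^1,\\
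\fl H_4=N^{-5}\,b\sum_{j\in R}x_j
   -N^{-10}\sum_{j\in R}\sum_\nu\one\{\sigma_j=\xi_j^\nu\}\,m^1_\nu
   \nonumber\\
\fl\qquad
   -N^{-15}\sum_{j\notin R}\sum_\nu\one\{\sigma_j=\xi_j^\nu\}\,m^R_\nu
   -N^{-20}\sum_{\nu,U}x_{\nu,U}\,(U\cdot Y^\nu-t).
\end{eqnarray}
Every product involves two different blocks. Hence $H$ has the form
(\ref{pair}), and there are no couplings inside a block.

Below, $K$ denotes constants that depend only on $Q$, $\pi$ and $\delta$. We
first take $g$ large and a radius $\rho$ small, and then take $\alpha_0$
small. Four properties of the patterns hold with probability tending to one.

(a) For $V=A_k,R,B_l$, the singular values of the matrix
$(S_V/\sqrt v,\one)$ lie between $\sqrt{|V|}(1-K\sqrt{\alpha_0})$ and
$\sqrt{|V|}(1+K\sqrt{\alpha_0})$.

(b) Every submatrix of $S_k$ with at most $\rho^2n^2$ rows has operator norm
at most $K\omega n$, where $\omega=\sqrt{\alpha_0}+\rho\sqrt{\ln(e/\rho)}$.

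(c) At every pattern, $|y^l_\gamma|\leq N^{-1/4}\ln N$ for all $\gamma$ and
$1\leq l\leq L+1$.

(d) For all $l$ and $\nu$, the entries of
$S_1G_1^{-1}S_{B_l}^\T s^\nu_{B_l}$ are at most $\ln N$ in modulus.

Indeed, a matrix with $k$ independent isotropic subgaussian rows of dimension
$d$ has its singular values within $K\sqrt d+z$ of $\sqrt k$, except with
probability $2\exp(-z^2/K)$ \cite[Theorem 5.39]{Ver}. This gives (a), and a
union bound over sets of rows gives (b). Property (c) is Hoeffding's
inequality with a union bound. It holds for the cue as well, since the cue
has the law of a pattern. For (d), let $r_i$ be a row of $S_1$ and let
$u=S_{B_l}^\T s^\nu_{B_l}$. By the Sherman-Morrison formula, the $i$th entry
is at most $|r_i\cdot(G_1-r_ir_i^\T)^{-1}u|$ in modulus. The vector
multiplying $r_i$ is independent of $r_i$, and has length at most $K$ when
(a) holds. Hoeffding's inequality and a union bound apply again.

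By (a), the pseudo-inverses above have norm at most $K/n$. Changing one
neuron therefore changes each of the four terms of $H_4$ by at most $N^2$
times its prefactor. It changes the term $nF_1\,y^0\cdot y^1$ by at most
$N^{-24}$. Let $h_i$ be the decrease of $H_1+H_2+H_3$ when $x_i$ goes from
$0$ to $1$. An updated neuron takes $x_i=\one\{h_i>0\}$, provided that
$|h_i|>N^{-2}$ in $A$ or $|h_i|>N^{-12}$ in $B_l$. When $x_R=0$, the
condition $h_i\neq0$ suffices in $B_l$. The field of $H_1$ on $A_k$ is
\begin{equation}
gS_k\sum_{l\neq k}G_k^{-1}\Gamma_{kl}\,m^l-\theta .
\label{fieldA}
\end{equation}
The two matrices $G_k^{-1}\Gamma_{kl}$ add up exactly to the identity, and
each is within $K\sqrt{\alpha_0}$ of one half of it. The field on neuron $j$
of group $\gamma$ of $B_l$ is
\begin{equation}
h_j=\tau_j\left(F_l\,y^{l-1}_\gamma+F_{l+1}\,y^{l+1}_\gamma\right)
    +\frac4vF_l\,(S_{B_l}m^1)_j .
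\label{fieldB}
\end{equation}

We now show that the blocks $A_k$ decide the fate of the whole network. For a
vector on a block write $\|u\|=|u|/n$, and let $d_V=x_V-x_V^\mu$.

\medskip\noindent{\bf Lemma.} {\it Assume (a)--(d), and let $N$ be large.
Then each $\xi^\mu$ is a strict local minimum. If $\|d_{A_k}\|\leq\rho$ for
$k=1,2,3$, the dynamics reaches $\xi^\mu$ in $\Or(\ln N)$ sweeps, whatever
the state of the other blocks.}
\medskip

To prove this, consider the field on $A$. At the pattern, (\ref{fieldA})
equals $gs^\mu-\theta$. The field of $H_2$ vanishes there, because
$(1-\Pi_k)s^\mu_{A_k}=0$. The second sum in $H_3$ contributes $o(1)$ at the
pattern, by (d). The first sum contributes at most $4$ in any state. For
large $g$, an updated bit can thus be wrong only if the remaining part of its
field, which is linear in the errors $d$, exceeds $gv/2$ in modulus. By (a)
and (b), errors with $\|d_{A_l}\|\leq\rho$ change (\ref{fieldA}) by a vector
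of norm at most $Kg\omega\max_l\|d_{A_l}\|$. The coupling in $H_2$ has
operator norm at most $K$, and that between $A_1$ and $B_l$ at most $KF_l$.
Markov's inequality then gives, for the errors $d'$ after the update,
\begin{equation}
\|d'_{A_k}\|\leq K\left(\omega+\frac1g\right)\max_l\|d_{A_l}\|
   +\frac Kg\sum_{l=1}^LF_l\|d_{B_l}\| .
\label{conA}
\end{equation}
We choose the constants so that $K(\omega+1/g)\leq1/4$. Since $F_l\to0$ for
$l\leq L$, the condition $\|d_{A_k}\|\leq\rho$ persists.

In (\ref{fieldB}), the last term at the pattern has the correct sign and
modulus at least $4F_l$. The term with $y^{l-1}$ is always at most $F_l$ if
$l\geq2$, and at most $N^{-24}$ if $l=1$. By (c), the term with $y^{l+1}$ is
$o(F_l)$ at the pattern. The Markov and Cauchy-Schwarz inequalities yield
\begin{equation}
F_l\|d'_{B_l}\|\leq
K\left(\|d_{A_1}\|+F_{l+1}\|d_{B_{l+1}}\|+N^{-12}\right),
\label{conB}
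\end{equation}
where $B_{L+1}$ stands for $A_2$.

Let $E(T)$ be the supremum of $\max_k\|d_{A_k}\|$ from the end of sweep $T$
onwards. We apply (\ref{conB}) for $l=L,L-1,\dots,1$ in successive sweeps.
From the end of sweep $T+L$ onwards, the sum in (\ref{conA}) is then at most
$K(E(T)+N^{-12})$. For large $g$ this gives
\[
E(T+L+1)\leq\frac12E(T)+N^{-12}.
\]
After $\Or(\ln N)$ sweeps $E<1/n$, so all bits in $A$ are correct and remain
so.

From then on $b=0$ and $m^1=e_\mu$. In $R$ the term of order $N^{-10}$
dominates, and every neuron of $R$ takes its state $\xi_j^\mu$. Hence
$m^R=e_\mu$, and every other neuron gains $N^{-15}$ by taking the state
$\xi_j^\mu$. This gain dominates all other terms in $C$, $D$ and $B_1$. In
$A$ it selects the correct state among those with the correct bit. For
$l\geq2$, once the bits of $B_{l+1}$ are correct, the field (\ref{fieldB})
has the correct sign, so $B_l$ takes its pattern state. After $L$ more sweeps
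the network is in $\xi^\mu$. All these preferences are strict at $\xi^\mu$.
This proves the lemma, and (i) follows because $n^2\geq N/K$.

It remains to show that two sweeps carry a cue as in (ii) into the region of
the lemma. We first examine the detectors. For $\nu\neq\mu$, $U\cdot Y^\nu$
is a normalized sum of independent, bounded variables of mean zero and
variance one. By Bernstein's inequality, the probability that any of these
sums exceeds $t-1$ is at most
\[
p\,|{\cal U}|\exp\left(-(1-o(1))(t-1)^2/2\right)\to0 .
\]
For $\nu=\mu$, the mean of $U\cdot Y^\mu$ is $\sqrt{|C|}\,U\cdot M$ and its
variance is bounded. We have $N|M|^2\geq(2-o(1))(1+\delta)\ln p$. This
follows from (\ref{chi}) if $|M|^2\leq N^{-1/2}$, and is obvious otherwise.
By the choice of $\eta$ and ${\cal U}$, the mean for the best $U$ exceeds $t$
by a diverging amount. With probability tending to one, the cue therefore
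satisfies
\begin{equation}
\max_UU\cdot Y^\mu>t+1,\qquad \max_{\nu\neq\mu,\,U}U\cdot Y^\nu<t-1 .
\label{detect}
\end{equation}

To follow the other blocks we write $u\approx u'$ if, with probability
tending to one, the norm of $u-u'$ is below a bound that tends to zero with
$\alpha_0$ at fixed $g$. The norm is $\|\cdot\|$ on a block, $|\cdot|$ on
$\mathbb{R}^p$, and $|\cdot|/\sqrt n$ for the $y^l$. We need three elementary
facts.

First, let $u$ be a vector on $A_k$ with bounded entries, depending only on
$\xi^\mu$, the cue and $\theta$. Given these, the numbers
$(s^\nu\cdot u/n^2)^2$, $\nu\neq\mu$, are independent, with means
$\Or(n^{-2})$ and variances $\Or(n^{-4})$. With
$\langle u\rangle=s^\mu\cdot u/(vn^2)$, Chebyshev's inequality and (a) give
\begin{equation}
\fl n^{-2}S_k^\T u\approx v\langle u\rangle e_\mu,\qquad
S_k^+u\approx\langle u\rangle e_\mu,\qquad
\Pi_ku\approx\langle u\rangle s^\mu .
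\label{neutral}
\end{equation}
The same holds for every vector that is $\approx u$.

Second, $WW^\T/n^2$ is a projection of rank $p$. For a vector $u$ on $A_2$
with independent bounded entries, Chebyshev's inequality therefore gives
\begin{equation}
n^{-2}W^\T u\approx n^{-2}W^\T\,\E u .
\label{label}
\end{equation}

Third, suppose that the field on $A_k$ is $\approx f-\theta$, where the $f_i$
lie in a deterministic set of bounded size. Then the updated bits are
$\approx\one\{f_i>\theta_i\}$. Indeed, for fixed $z>0$ only a fraction
$\Or(z)$ of the thresholds lie within $z$ of that set, and Markov's
inequality controls the other sites.

These facts determine the field of $H_2$ on $A_2$. If $s_{A_3}\approx u$,
with $u$ a vector of centred bits as in (\ref{neutral}), that field is
\begin{equation}
\approx c\,\zeta\,W^\mu,\qquad
\zeta=n^{-2}\sum_{i\in X}s_i^\mu\left(u_i-\langle u\rangle s_i^\mu\right).
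\label{back}
\end{equation}
Here $c|\zeta|\leq2$, since $|\langle u\rangle|\leq1+o(1)$. For the cue, the
law of large numbers gives $\langle u\rangle\approx\varepsilon$ and
$\zeta\approx0$.

We now run the first sweep. Let $\varepsilon_+=\max(\varepsilon,0)$, so that
$\varepsilon\approx\varepsilon_+$ by assumption. The reaction of the $B_l$ on
$A_1$ has norm $\Or(F_L)$ in any state. By (\ref{fieldA}), the field on $A_1$
is $\approx g\varepsilon_+s^\mu-\theta$. Let $\varphi_1$ be the probability
that $\theta_i<g\varepsilon_+(1-q)$. After the update, (\ref{neutral}) and
$\Pi_1\one\approx0$ give
\begin{equation}
m^1\approx\varphi_1e_\mu,\qquad b\approx q(1-\varphi_1).
\end{equation}

Suppose first that $\varphi_1\leq v/8$, as is the case for weak cues. Then
$b>q/2$, so the first term of $H_4$ dominates in $R$ and makes $x_R=0$. Hence
$m^R=0$ exactly. In $D$ only the last term of $H_4$ and the reaction of order
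$N^{-24}$ remain. Since $C$ has not yet been visited, (\ref{detect}) shows
that some detector of $\mu$ is switched on, and that all detectors of the
other patterns are off. Thus $y^0$ is a positive integer multiple of $w^\mu$.

When $B_l$ is visited, the next block still holds the cue. By (c),
\[
F_{l+1}|y^{l+1}_\gamma|\leq2F_lN^{-1/20}\ln N=o(F_l).
\]
Divided by $F_l$, the last term of (\ref{fieldB}) is
$\approx4\varphi_1s^\mu/v$, whose entries are at most $1/2$ in modulus. By
induction on $l$, the bits of $B_l$ become
$\approx\one\{\tau_jw^\mu_\gamma>0\}$, and $y^l\approx w^\mu$. The label has
now been carried from couplings of order $N^{-25}$ to couplings of order one.

With $a=g(\varphi_1+\varepsilon_+)/2$, the bits of $A_2$ become
approximately
\begin{equation}
\bar x_i=\one\{as_i^\mu+2(w^\mu_\gamma+w^\mu_{\gamma'})>\theta_i\},
\qquad i=(\gamma,\gamma').
\end{equation}
Let $\varphi_2$ and $r$ be the averages over $A_2$ of
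$\E[s_i^\mu\bar x_i]/v$ and $W_i^\mu\,\E\bar x_i$. The mean $\E\bar x_i$
depends on $i$ only through $w^\mu_\gamma$ and $w^\mu_{\gamma'}$. By
(\ref{neutral}), (\ref{label}) and the orthogonality of the Hadamard rows,
\begin{equation}
m^2\approx\varphi_2e_\mu,\qquad
n^{-2}W^\T(1-\Pi_2)s_{A_2}\approx r\,e_\mu .
\label{afterA2}
\end{equation}
For $a=0$ we have $\bar x_i=(1+w^\mu_\gamma)(1+w^\mu_{\gamma'})/4$, so that
$\varphi_2=0$ and $r=1/4$. For $a>0$, every bit that differs from this value
has moved in the direction of $s_i^\mu$. Since $|s_i^\mu|\geq v$, it follows
that
\begin{equation}
|r-1/4|\leq\varphi_2 .
\label{either}
\end{equation}

Suppose instead that $\varphi_1>v/8$. Then $a\geq gv/16$, whereas the
amplifier and the thresholds contribute at most $6$ to the field on $A_2$.
For large $g$ we get $x_{A_2}\approx x^\mu$, whatever the blocks $R$, $D$ and
$B_l$ have done. Hence (\ref{afterA2}) and (\ref{either}) hold with
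$\varphi_2=1$ and $r=0$.

In both cases, (\ref{neutral}) and (\ref{afterA2}) show that the field on
$A_3$ is
\begin{equation}
\approx\left[\frac g2(\varphi_1+\varphi_2)+c\,r\,(1_X-\lambda)\right]s^\mu
-\theta .
\end{equation}
If $\varphi_2>1/8$, the bracket is at least $g/16-c>3/v$ everywhere. If
$\varphi_2\leq1/8$, then $1/8\leq r\leq3/8$ by (\ref{either}). The bracket is
then at least $c/16=5/(2v)$ on $X$, and at least $-1/4$ elsewhere. In either
case the new bits are approximately a configuration that equals $x^\mu$ on
$X$ and is zero wherever $x^\mu$ is zero. Consequently
$m^3\approx\varphi_3e_\mu$ for a deterministic $\varphi_3\geq\lambda$.

In the second sweep the field on $A_1$ is
$\approx\frac g2(\varphi_2+\varphi_3)s^\mu-\theta$. Hence
$x_{A_1}\approx x^\mu$ if $g\lambda v\geq6$. The field on $A_2$ is then
$\approx\frac g2(1+\varphi_3)s^\mu$ plus the contributions of the thresholds,
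the amplifier and (\ref{back}). Together these are at most $8$ in modulus, so
$x_{A_2}\approx x^\mu$. Finally the field on $A_3$ is
$\approx gs^\mu-\theta$, and $x_{A_3}\approx x^\mu$. For small $\alpha_0$ the
lemma now applies. All the estimates are uniform in $\mu$ and $P$, and the
proof of the theorem is complete.

Let us illustrate the result for $Q=2$ and $Q=3$. For unbiased binary
patterns and a cue of overlap $m\geq0$, one has $I=m^2/2+\Or(m^4)$. At loading
$\alpha\leq\alpha_0$, recall is exact for every overlap with
\begin{equation}
m\geq\sqrt{2(1+\delta)\ln p/N}.
\end{equation}
The cue then needs to agree with the pattern in only
$N/2+\Or(\sqrt{N\ln N})$ sites. For $Q=3$, with states $0,\pm1$, the leading
term of $I$ contains the overlap as well as the correlation between the
activities \cite{BV,DK}. The theorem makes no distinction between them. A
weak cue that is correlated only with the positions of the active sites,
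and carries no information on their signs, recalls the full pattern as soon
as $NI\geq(1+\delta)\ln p$.

\nosections
To summarize, mutual information gives the limit of recall for $Q$-state pair
hamiltonians at small extensive loading. One hamiltonian stores
$\alpha N$ patterns exactly, converges in a logarithmic number of sweeps, and
retrieves from cues that carry barely more information than is needed to name
the pattern. The quadratic information of \cite{BV} is the right statistic
for this purpose, when it is tested pattern by pattern.

The result has three limitations. The constant $\alpha_0$ is small and
depends on $\delta$. The learning rule is nonlocal, and its couplings range
over many powers of $N$. Finally, the proof of (ii) uses the order in which
the blocks are visited, although the order inside a block is irrelevant. We
have not shown that the information limit can be reached under parallel
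dynamics or under updates in random order.

\end{document}
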